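# Mean-Square Stability of Distributed Graph Signal Learning under Data-Dependent Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the diffusion algorithm of Di Lorenzo, Banelli, Barbarossa and Sardellitti for learning graph signals, allowing the sampling decisions and the combination weights to depend on the data. The network may be directed and switching, and the step-sizes need not be small. Independent sampling is replaced by a bound $\phi(\tau)$, which may decay arbitrarily slowly, on the probability that $\tau$ consecutive instants fail to deliver enough samples. We prove mean-square stability whenever an explicit integral coupling $\phi$ to the noise tail is finite. The criterion is exact: if the integral diverges for independent noise, then on every fixed primitive network some causal sampling rule with the same $\phi$ is unstable. For such networks we also find the worst-case steady-state error, up to constants independent of $\phi$, of the noise law, and of how small the step-sizes are. For Gaussian noise its order is $\mu\sigma^2(1+\sum_{\tau\ge1}\phi(\tau)/\tau)$.

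## I. Introduction

A bandlimited graph signal is determined by its values on a suitable subset of vertices [3]. Di Lorenzo et al. [1] combined this fact with diffusion adaptation [2] to obtain an adapt-then-combine (ATC) algorithm that learns the signal from noisy, intermittent samples. Their main theorem gives mean-square stability for independent sampling and a fixed doubly stochastic combination matrix, with step-sizes so small that second-order terms are neglected. They list directed or switching topologies and adaptive sampling among the open problems.

Random node activity and random links are analyzed under independence assumptions in [4], [5]. These assumptions fail when nodes use their own errors to decide when to sample [6] or how to weight their neighbors [7]. The closest theory for dependent data is that of Xie and Guo [9], [10], which builds on [8]; see also [11], [12]. It derives error bounds from $L_p$-exponential stability of the noise-free recursion, under a cooperative excitation condition. It covers general random regressors and tracking, which we do not treat. For graph signals, however, exponential stability requires long gaps in the sampling to be exponentially unlikely (Remark 2).

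We address the question of when the mean-square error itself stays bounded. With data-dependent sampling, the noise-free recursion cannot answer it. A sampler may slow down just after a large noise value and so preserve the resulting error. Stability then depends jointly on the tails of the gaps and of the noise.

Our deterministic estimates draw on the theory of relaxed projections. Orbits of projections onto finitely many affine subspaces are bounded [13], [14], and this extends to Hilbert spaces [15] and to averaged products [16]. Products that use every subspace contract uniformly in their length [17]. Lemma 1 below is a network version of these facts, proved directly because we need explicit dependence on the step-sizes. Its expansion along network paths follows an idea used in [18].

*Contributions of the paper:*

1. We prove mean-square stability for $0<\mu_i\|\boldsymbol c_i\|^2<2$, with arbitrary dependence among sampling, weights and noise, when an explicit functional $J_\phi$ of the noise is finite (Theorem 1). The same theorem contains the stability result of [1], with no approximation.
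2. We determine the order of the worst-case steady-state error over all causal sampling rules, for every independent zero-mean noise law of finite variance (Theorem 2).
3. We deduce that finiteness of $J_\phi$ is also necessary for all these rules to be stable (Corollary 1).

Secs. II and III describe the model. Sec. IV contains the mean-square analysis, and Sec. V constructs the worst-case sampling rule. Sec. VI evaluates the criterion in examples, and Sec. VII concludes. Two lemmas are proved in the Appendix.

## II. Graph Signal Processing Tools

Consider a graph with $N$ nodes and a set $\mathcal F$ of $K$ frequencies. Let $\mathbf U_{\mathcal F}\in\mathbb C^{N\times K}$ contain the corresponding orthonormal Laplacian eigenvectors, and let $\boldsymbol c_i^H$ be its $i$-th row. Call a set $\mathcal S$ of nodes *recovering* if $\{\boldsymbol c_i\}_{i\in\mathcal S}$ spans $\mathbb C^K$. This is equivalent to the sampling condition of [1], [3],
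$$\|\mathbf D_{\mathcal S_c}\mathbf U_{\mathcal F}\|_2<1,\tag{1}$$
where $\mathbf D_{\mathcal S_c}$ is the coordinate projector onto the complement of $\mathcal S$.

Fix a recovering set $\overline{\mathcal S}$ of nodes that are allowed to sample. Nodes with $\boldsymbol c_i=0$ never adapt, so we omit them from $\overline{\mathcal S}$. For $i\in\overline{\mathcal S}$ put $\boldsymbol u_i=\boldsymbol c_i/\|\boldsymbol c_i\|$. Let $\mathcal L$ be the finite family of subspaces spanned by subsets of these vectors, including $\{0\}$, and let
$$\theta=\min\{\operatorname{dist}(\boldsymbol u_i,L): i\in\overline{\mathcal S},\ L\in\mathcal L,\ \boldsymbol u_i\notin L\}\in(0,1].$$

## III. Distributed Learning of Graph Signals

At time $n\ge0$, node $i$ observes
$$y_i[n]=d_i[n]\big(\boldsymbol c_i^H\boldsymbol s^o+v_i[n]\big),$$
where $d_i[n]\in\{0,1\}$ vanishes outside $\overline{\mathcal S}$. The nodes then communicate through a nonnegative matrix $\mathbf W[n]=\{w_{ij}[n]\}$ with unit row sums. We call the random sequence $\{d_i[n],\mathbf W[n]\}$ the *schedule*. The normalized noise is $b_i[n]=v_i[n]/\|\boldsymbol c_i\|$, for $i\in\overline{\mathcal S}$.

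*Assumption 1 (Noise envelope):* There is a random variable $\xi\ge0$ with $\mathbb E\xi^2<\infty$ such that $\mathbb P(|b_i[n]|>y)\le\mathbb P(\xi>y)$ for all $i,n,y$.

The noise may be biased and correlated. In particular, it may include the out-of-band part of the signal.

### A. Conditions for Adaptive Reconstruction

Fix $\omega\in(0,1]$. Let $\mathcal S_i(m,n)$ be the set of nodes $j$ such that, for some $t\in[m,n)$,
$$d_j[t]=1\quad\text{and}\quad\big(\mathbf W[n-1]\cdots\mathbf W[t]\big)_{ij}\ge\omega .$$
These are the nodes whose samples reach node $i$ with weight at least $\omega$. The window $[m,n)$ is *complete* if, for some $n'\in(m,n]$, the set $\mathcal S_i(m,n')$ is recovering for every $i$.

A *profile* is a nonincreasing sequence $\phi(0)=1,\phi(1),\phi(2),\dots$ that tends to zero.

*Assumption 2 (Outage):* There is a profile $\phi$ such that, for all $m,\tau\ge0$,
$$\mathbb P\big([m,m+\tau)\text{ is not complete}\big)\le\phi(\tau).\tag{2}$$

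Suppose, for example, that $\mathbf W[n]=\mathbf W$ is fixed and primitive, so that $\mathbf W^\ell$ is entrywise positive for some $\ell\ge1$. In this case we always take $\omega$ to be the smallest entry of $\mathbf W^\ell$. All higher powers also have entries at least $\omega$. A window of length $\tau\ge\ell$ is therefore complete whenever the nodes that sample during its first $\tau-\ell+1$ instants form a recovering set.

### B. Adaptive Distributed Strategy

The ATC algorithm of [1] is
$$\begin{aligned}\boldsymbol\psi_i[n]&=\boldsymbol s_i[n]+\mu_id_i[n]\boldsymbol c_i\big(y_i[n]-\boldsymbol c_i^H\boldsymbol s_i[n]\big),\\ \boldsymbol s_i[n+1]&=\sum_jw_{ij}[n]\boldsymbol\psi_j[n].\end{aligned}\tag{3}$$

*Assumption 3 (Step-sizes):* For $i\in\overline{\mathcal S}$, the numbers $\lambda_i=\mu_i\|\boldsymbol c_i\|^2$ lie in $(0,2)$.

Write $\underline\lambda$ and $\overline\lambda$ for their minimum and maximum, and put $\eta=\min\{1,2-\overline\lambda\}$.

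## IV. Mean-Square Performance Analysis

The errors $\boldsymbol e_i[n]=\boldsymbol s_i[n]-\boldsymbol s^o$ satisfy
$$\boldsymbol e_i[n+1]=\sum_jw_{ij}[n]\Big(\boldsymbol e_j[n]+\lambda_jd_j[n]\boldsymbol u_j\big(b_j[n]-\boldsymbol u_j^H\boldsymbol e_j[n]\big)\Big),\tag{4}$$
where $\lambda_j,\boldsymbol u_j,b_j$ are set to zero outside $\overline{\mathcal S}$. For stacked vectors we use $\|\boldsymbol e\|_\infty=\max_i\|\boldsymbol e_i\|$, and for matrices the induced norm. The squared reconstruction error $\sum_i|\boldsymbol c_i^H\boldsymbol e_i|^2$ is at most $K\|\boldsymbol e\|_\infty^2$.

Along each realized schedule, (4) is linear. Let $\boldsymbol\Phi(n,m)$ be its transition matrix, and let $\boldsymbol z^m[n]$ be its solution started from zero at time $m$. Then
$$\boldsymbol e[n]=\boldsymbol\Phi(n,0)\boldsymbol e[0]+\boldsymbol z^0[n],\qquad\|\boldsymbol\Phi(n,m)\|_\infty\le1.$$
We call the algorithm *mean-square stable* if, for every square-integrable $\boldsymbol e[0]$, the first term tends to zero in mean square and $\sup_n\mathbb E\|\boldsymbol e[n]\|_\infty^2<\infty$.

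The stability criterion involves the functions
$$\Psi(p)=\inf_{\tau=0,1,\dots}\{\phi(\tau)+\tau p\},\qquad \boxed{J_\phi(X)=\int_0^\infty\Psi\big(\mathbb P(|X|^2>x)\big)\,dx.}\tag{5}$$
The functional $J_\phi$ is the square of a Lorentz norm [19]. We record the properties that we need.

The sequence $\check\phi(\tau)=\sup_{p\ge0}\{\Psi(p)-\tau p\}$ is convex and nonincreasing, and $0\le\check\phi\le\phi$. Hence the numbers $q_s=\check\phi(s-1)-\check\phi(s)$, $s\ge1$, are nonnegative and nonincreasing, and
$$\sum_{s>\tau}q_s\le\phi(\tau),\qquad\Psi(p)=\sum_{s\ge1}\min\{q_s,p\}.\tag{6}$$
To see the identity, note that the sum is at most $\tau p+\phi(\tau)$ for every $\tau$. If $p>0$ and $\tau$ counts the indices with $q_s>p$, the sum equals $\tau p+\check\phi(\tau)\ge\Psi(p)$.

It follows that $\Psi$ is nondecreasing and countably subadditive. Also $\min\{p,1\}\le\Psi(p)\le1$. For square-integrable $X$, (6) gives $J_\phi(X)=\sum_sT_{q_s}(X)$, where
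$$T_q(X)=\int_0^\infty\min\{q,\mathbb P(|X|^2>x)\}\,dx=\inf_{a\ge0}\big\{qa+\mathbb E(|X|^2-a)_+\big\}.\tag{7}$$
The last equality is the formula of [20], obtained by splitting the integral at the upper $q$-quantile. The quantity $T_q(X)$ is the integral of $|X|^2$ over an event of probability $q$ on which $|X|$ is largest. By (7),
$$\mathbb Ef(|X|)\le\mathbb Ef(|Y|)\ \text{ for all convex nondecreasing }f\quad\Longrightarrow\quad T_q(X)\le T_q(Y).\tag{8}$$

Finally, define
$$\Gamma=\frac3\eta\Big(\frac4{\eta\theta}\Big)^{K-1},\qquad\delta=\frac{\omega^K\eta\underline\lambda}{2\Gamma^2},\qquad R=K\lceil1/\delta\rceil,\qquad\Lambda=\overline\lambda R.$$
Then $1\le\Lambda\le4K\Gamma^2\overline\lambda/(\omega^K\eta\underline\lambda)$. Thus $\Gamma$ and $\Lambda$ stay bounded when all step-sizes are scaled down together.

### A. Mean-Square Stability

The following two lemmas are proved in the Appendix.

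*Lemma 1 (Pathwise bounds).* Under Assumption 3, every realized schedule has these properties.

(i) If $|b_j[t]|\le y$ for all $j$ and all $t\in[m,n)$, then $\|\boldsymbol z^m[n]\|_\infty\le\Gamma y$.

(ii) If $[m,n)$ contains $kR$ disjoint complete windows, then $\|\boldsymbol\Phi(n,m)\|_\infty\le2^{-k}$.

Under Assumption 2, part (ii) gives, for integers $k\ge1$ and $\tau\ge0$,
$$\mathbb P\big(\|\boldsymbol\Phi(n,m)\|_\infty>2^{-k}\big)\le2\phi(\tau)\qquad\text{if }n-m\ge2kR\tau.\tag{9}$$
Indeed, on this event more than half of $2kR$ given disjoint windows of length $\tau$ are incomplete, and Markov's inequality applies.

*Lemma 2 (From finite to infinite horizon).* Let Assumptions 2 and 3 hold. Suppose that a square-integrable $X\ge0$ and constants $A>0$, $B\ge1$ satisfy
$$\mathbb P\Big(\max_{m\le t\le m+kR}\|\boldsymbol z^m[t]\|_\infty>Ay\Big)\le Bk\,\frac{\mathbb E(X-y)_+}{y}\tag{10}$$
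for all integers $m\ge0$, $k\ge1$ and all $y>0$. Then $\sup_n\mathbb E\|\boldsymbol z^0[n]\|_\infty^2\le128A^2B\,J_\phi(X)$.

***Theorem 1 (Mean-square stability).*** Let Assumptions 1–3 hold, and let $\boldsymbol e[0]$ be square-integrable. Then $\boldsymbol\Phi(n,0)\boldsymbol e[0]\to0$ in mean square, and $Z=\sup_n\mathbb E\|\boldsymbol z^0[n]\|_\infty^2$ obeys the following bounds.

(a) For any dependence between the schedule and the noise,
$$Z\le512\,N\Gamma^2\Lambda\,J_\phi(\xi).$$

(b) If (2) also holds conditionally on all the noise before time $m$, then
$$Z\le8N^2K\Gamma\Lambda\;\mathbb E\xi^2\sum_{\tau\ge0}\phi(\tau).$$

(c) If the schedule is independent of the noise, then $Z\le NK\Gamma^2\,\mathbb E\xi^2$.

In each case, algorithm (3) is mean-square stable when the bound is finite.

*Proof.* By (9), $\|\boldsymbol\Phi(n,0)\|_\infty\to0$ in probability. The first assertion follows by dominated convergence.

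(a) Split each $b_j[t]$ into a part of modulus at most $y$ and a remainder of modulus $(|b_j[t]|-y)_+$. Apply Lemma 1(i) to the first part, and $\|\boldsymbol\Phi\|_\infty\le1$ to the second. This gives
$$\max_{m\le t\le m+kR}\|\boldsymbol z^m[t]\|_\infty\le\Gamma y+\overline\lambda\sum_{t=m}^{m+kR-1}\sum_j(|b_j[t]|-y)_+ .$$
By Markov's inequality, (10) holds with $X=\xi$, $A=2\Gamma$ and $B=N\Lambda$. Lemma 2 proves (a).

For (b) and (c), write any one of the $NK$ coordinates of $\boldsymbol z^0[n]$ as $z=\sum_{t<n}\sum_jg_j[t]b_j[t]$. The coefficients depend only on the schedule. Lemma 1(i), applied to unit-modulus inputs whose phases cancel those of the $g_j[t]$, gives $\sum_{t,j}|g_j[t]|\le\Gamma$. By the Cauchy–Schwarz inequality,
$$|z|^2\le\Gamma\sum_{t<n}\sum_j|g_j[t]|\,|b_j[t]|^2.\tag{11}$$
Under independence, $\mathbb E|z|^2\le\Gamma^2\mathbb E\xi^2$. Summing over coordinates proves (c).

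For (b), use $|g_j[t]|\le\overline\lambda\|\boldsymbol\Phi(n,t+1)\|_\infty$. Let $\mathcal V_m$ be generated by the noise before time $m$. By the tower property, (9) holds conditionally on $\mathcal V_m$. Since $x\le\sum_{k\ge1}2^{-k}\mathbf 1\{x>2^{-k}\}$ on $[0,1]$,
$$\mathbb E\big[\|\boldsymbol\Phi(n,t+1)\|_\infty\,\big|\,\mathcal V_{t+1}\big]\le\sum_{k\ge1}2^{1-k}\phi\Big(\Big\lfloor\frac{n-t-1}{2kR}\Big\rfloor\Big).$$
The sum of the right side over $t<n$ is at most $8R\sum_\tau\phi(\tau)$. As $b_j[t]$ is $\mathcal V_{t+1}$-measurable, (11) gives $\mathbb E|z|^2\le8N\Gamma\Lambda\,\mathbb E\xi^2\sum_\tau\phi(\tau)$. Summing over coordinates proves (b). ∎

*Remark 1:* In [1], each node of $\overline{\mathcal S}$ samples independently with probability $p_i>0$, and the analysis uses $\|\mathbf W-\mathbf 1\mathbf 1^T/N\|_2<1$, which makes $\mathbf W$ primitive. A window of length $\tau\ge\ell$ is then incomplete with probability at most $N(1-\min_ip_i)^{\tau-\ell+1}$, so Theorem 1 applies. The matrix $\mathbf H$ of [1] satisfies
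$$\mathbf H^n\operatorname{vec}\boldsymbol\Sigma=\operatorname{vec}\mathbb E\big[\boldsymbol\Phi(n,0)^H\boldsymbol\Sigma\,\boldsymbol\Phi(n,0)\big]\to0$$
for every $\boldsymbol\Sigma$. Thus the exact matrix $\mathbf H$ is stable throughout the range of Assumption 3, and double stochasticity is not needed.

*Remark 2:* Let $\mathbf W$ be fixed and primitive. If $[m,m+\tau)$ is incomplete and $\tau\ge\ell$, some nonzero vector is orthogonal to every regressor sampled in the first $\tau-\ell+1$ instants. Placing this vector at all nodes gives a fixed point of $\boldsymbol\Phi(m+\tau-\ell+1,m)$. Hence $L_p$-exponential stability, as used in [9], [10], forces (2) to hold with a geometric profile. Theorem 1 allows every profile.

*Remark 3:* The constant 2 in Assumption 3 cannot be increased. Suppose $\lambda_j>2$ and all nodes of $\overline{\mathcal S}$ always sample. Take $\mathbf W=(1-\epsilon)\mathbf I+\epsilon\mathbf W_0$, with $\mathbf W_0$ primitive and doubly stochastic. At $\epsilon=0$ the iteration matrix has spectral radius at least $\lambda_j-1>1$. By continuity it is unstable for small $\epsilon>0$.

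### B. Steady-State Performance

We now return to the network and noise model of [1], keeping the sampling data-dependent.

*Assumption 4 (Fixed network, independent noise):* The matrix $\mathbf W[n]=\mathbf W$ is primitive, and $\boldsymbol e[0]$ is deterministic. The variables $b_j[t]$ are independent, have zero mean and finite variance, and are identically distributed in $t$. The profile satisfies $\phi(\tau)=1$ for $\tau<\ell$.

The last requirement allows time for samples to cross the network. Let $\boldsymbol\pi$ be the positive probability vector with $\boldsymbol\pi^T\mathbf W=\boldsymbol\pi^T$, and let $\pi_*=\min_i\pi_i$. Define
$$M=\Big\lceil\frac{\pi_*}{4\overline\lambda}\Big\rceil,\qquad\bar b_j=\frac1M\sum_{t=0}^{M-1}b_j[t].$$
Note that $\pi_*/4\le\overline\lambda M\le3$, so $M$ is of the order of the inverse step-size.

A sampling rule is *causal* if its decisions at time $n$ depend only on earlier observations and on auxiliary randomness independent of the noise. For the given $\boldsymbol s^o$, put
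$$\mathcal E_\phi=\sup\ \limsup_{n\to\infty}\mathbb E\|\boldsymbol e[n]\|_\infty^2,$$
where the supremum runs over all causal rules satisfying (2).

***Theorem 2 (Worst-case steady-state error).*** Under Assumptions 3 and 4,
$$c\,\max_{j\in\overline{\mathcal S}}J_\phi(\bar b_j)\ \le\ \mathcal E_\phi\ \le\ C\,\max_{j\in\overline{\mathcal S}}J_\phi(\bar b_j).\tag{12}$$
The constants $0<c<C<\infty$ depend only on $\mathbf W$, $\ell$, $K$, $\theta$, $\eta$ and $\overline\lambda/\underline\lambda$. The lower bound, whether finite or infinite, is achieved by a single rule, under which every node of $\overline{\mathcal S}$ samples at each instant with probability at least $1/2$.

*Proof.* The lower bound is proved in Sec. V. For the upper bound we verify (10) with $X=\max_j|\bar b_j|$.

Fix $m$ and $k$. We may let all nodes of $\overline{\mathcal S}$ sample from time $m+kR$ onward, since this does not affect (10). By causality, the noise values at the successive sampling times $t\ge m$ of node $j$ are independent copies of $b_j[0]$. Cut this sequence into groups of $M$ values. Only the first $\lceil kR/M\rceil$ groups of each node can meet $[m,m+kR)$. Let $S^*$ be the largest modulus of an initial partial sum within any of these groups.

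If $d_j[t]=1$, let $\tilde b_j[t]$ be the mean of the group containing $b_j[t]$. Otherwise put $\tilde b_j[t]=0$. Finished groups contribute zero to
$$\Delta_j[t]=\sum_{t'=m}^{t-1}d_j[t']\big(b_j[t']-\tilde b_j[t']\big).$$
Therefore $|\Delta_j[t]|\le2S^*$ for $t\le m+kR$, while $|\tilde b_j[t]|\le S^*/M$ for $t<m+kR$.

Put $\widehat{\mathbf W}=\mathbf W\otimes\mathbf I_K$ and $\boldsymbol\beta[t]=\operatorname{col}\{\lambda_j\Delta_j[t]\boldsymbol u_j\}$. Define
$$\boldsymbol f[m]=0,\qquad\boldsymbol f[t+1]=\widehat{\mathbf W}\big(\boldsymbol f[t]+\boldsymbol\beta[t+1]-\boldsymbol\beta[t]\big).$$
Summation by parts gives
$$\boldsymbol f[t]=\widehat{\mathbf W}\boldsymbol\beta[t]+\sum_{t'=m+1}^{t-1}\big(\widehat{\mathbf W}^{t-t'+1}-\widehat{\mathbf W}^{t-t'}\big)\boldsymbol\beta[t'].$$
By primitivity, $C_W=1+\sum_{l\ge1}\|\mathbf W^{l+1}-\mathbf W^l\|_\infty$ is finite. Hence $\|\boldsymbol f[t]\|_\infty\le2\overline\lambda C_WS^*\le6C_WS^*/M$.

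Subtracting the two recursions shows that $\boldsymbol z^m-\boldsymbol f$ solves (4) from zero, with noise $\tilde b_j[t]-\boldsymbol u_j^H\boldsymbol f_j[t]$. This noise has modulus at most $7C_WS^*/M$. Lemma 1(i) holds pathwise, so
$$\max_{m\le t\le m+kR}\|\boldsymbol z^m[t]\|_\infty\le13\,\Gamma C_W\,S^*/M.$$

If $S_l$ denotes the partial sums in one group, then $(|S_l|/M-y)_+$ is a submartingale. Doob's maximal inequality and a union bound give
$$\mathbb P(S^*/M>2y)\le N\Big\lceil\frac{kR}M\Big\rceil\frac{\mathbb E(X-y)_+}y.$$
Thus (10) holds with $A=26\Gamma C_W$ and $B=N(1+4\Lambda/\pi_*)$. Subadditivity of $\Psi$ gives $J_\phi(X)\le N\max_jJ_\phi(\bar b_j)$. Lemma 2 and the decay of $\boldsymbol\Phi(n,0)\boldsymbol e[0]$ now yield the upper bound. ∎

***Corollary 1 (Exact stability criterion).*** Under Assumptions 3 and 4, algorithm (3) is mean-square stable for every causal rule satisfying (2) if and only if
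$$J_\phi(b_j[0])<\infty\quad\text{for all }j\in\overline{\mathcal S}.\tag{13}$$
When (13) holds, $\mathcal E_\phi\to0$ as the step-sizes tend to zero with fixed ratios.

*Proof.* We have $\mathbb E[b_j[0]\mid\bar b_j]=\bar b_j$ and $\mathbb E[\bar b_j\mid b_j[0]]=b_j[0]/M$. Jensen's inequality and (8) give
$$M^{-2}T_q(b_j[0])\le T_q(\bar b_j)\le T_q(b_j[0]).$$
So (13) is equivalent to finiteness of the bounds in (12), which proves the first claim. Moreover, $T_q(\bar b_j)\le\mathbb E|b_j[0]|^2/M\to0$ as $M\to\infty$. Dominated convergence in $\sum_sT_{q_s}(\bar b_j)$ proves the second claim. ∎

By Theorem 1(a) with $\xi=\max_j|b_j[0]|$, condition (13) also suffices for noncausal sampling and data-dependent weights that satisfy (2).

## V. A Worst-Case Graph Sampling Strategy

We prove the lower bound in (12). The rule waits for an unusually large error and then lowers the sampling rate.

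Fix a node $j$ attaining the maximum in (12). The shifted sequence $\phi_\ell(\tau)=\phi(\tau+\ell-1)$ is a profile. Let $\Psi_\ell$ be its function (5), and in this section let $q_s$ be its numbers from (6). For $0\le p\le1$ we have $\Psi(p)\le\Psi_\ell(p)+(\ell-1)p\le\ell\Psi_\ell(p)$. Hence
$$\sum_{s\ge1}T_{q_s}(\bar b_j)\ge J_\phi(\bar b_j)/\ell.\tag{14}$$
Write $\bar{\boldsymbol e}[n]=\sum_i\pi_i\boldsymbol e_i[n]$. This average is unchanged by a *silent* instant, at which no node samples.

*The rule.* Divide time into rounds $\nu=1,2,\dots$. Round $\nu$ consists of $\nu$ blocks of $M$ instants, numbered $s=\nu,\nu-1,\dots,1$. Let $n_\nu$ be the first instant after the round.

All nodes of $\overline{\mathcal S}$ sample until the rule *triggers* at the end of some block $s$. For the rest of the round, the rule then repeats a pattern of $s-1$ silent instants followed by one instant of full sampling. There is at most one trigger per round.

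Suppose block $s$ is reached without a trigger, and let $\mathcal H$ be the history at its start. At its end, let $Y_s$ be the value that $\boldsymbol u_j^H\bar{\boldsymbol e}[n_\nu]$ would take if the rule triggered now and all later noise were zero. For the given $\boldsymbol s^o$, this is a function of past observations. The rule triggers when $|Y_s|$ falls in the top $q_s/2$ fraction of its conditional law given $\mathcal H$. Ties are randomized so that this conditional probability is exactly $q_s/2$.

Since $\sum_sq_s\le1$, each round has no trigger with probability at least $1/2$. This gives the stated sampling probabilities.

*The rule satisfies (2).* If $\tau\ge\ell$ and $[m,m+\tau)$ is incomplete, its first $\tau-\ell+1$ instants are silent. Every round begins with full sampling, so these instants all lie in the round containing $m$. That round must have triggered at some $s>\tau-\ell+1$. By (6), this has probability at most $\phi_\ell(\tau-\ell+1)=\phi(\tau)$.

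*The size of $Y_s$.* Given $\mathcal H$, linearity gives
$$Y_s=\zeta+\sum_{t\text{ in block }s}\ \sum_i\alpha_i[t]\,b_i[t],$$
with $\zeta$ known and $\alpha_i[t]$ deterministic.

A unit noise value at node $j$ creates a network vector of norm at most $\lambda_j$ and average $\pi_j\lambda_j\boldsymbol u_j$. Its norm never increases. Each later sampling instant therefore changes its average by at most $\overline\lambda\lambda_j$. There are at most $M-1$ such instants in the block, and $\lfloor(s-1)M/s\rfloor\le M-1$ after it. Consequently,
$$|\alpha_j[t]-\pi_j\lambda_j|\le2(M-1)\overline\lambda\lambda_j\le\pi_j\lambda_j/2.$$
The sum $a=\sum_t\alpha_j[t]$ thus satisfies
$$|a|\ge M\pi_j\lambda_j/2\ge a_0:=\pi_*^2\underline\lambda/(8\overline\lambda).$$

Let $X$ be the mean of $b_j[t]$ over the block. It has the law of $\bar b_j$. Exchangeability, independence and the zero means give $\mathbb E[Y_s\mid\mathcal H,X]=\zeta+aX$. For convex nondecreasing $f$, with $\zeta$ held fixed,
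$$\mathbb E[f(|Y_s|)\mid\mathcal H]\ge\mathbb Ef(|\zeta+aX|)\ge\mathbb Ef(a_0|X|/2).$$
The first step is Jensen's inequality. The second uses convexity with $|aX|\le|\zeta+aX|+|\zeta|$, together with $f(|\zeta|)\le\mathbb Ef(|\zeta+aX|)$. By (8) and $T_{q/2}\ge T_q/2$, on the event that block $s$ is reached without a trigger,
$$\mathbb E\big[|Y_s|^2\,\mathbf 1\{\text{trigger at }s\}\,\big|\,\mathcal H\big]\ge\frac{a_0^2}8\,T_{q_s}(\bar b_j).$$

*The error at the end of a round.* After a trigger at $s$, the remaining schedule of the round is fixed and the remaining noise has zero mean. So $Y_s$ is the conditional mean of $\boldsymbol u_j^H\bar{\boldsymbol e}[n_\nu]$ at the trigger time. The trigger events are disjoint, and each block is reached without a trigger with probability at least $1/2$. By Jensen's inequality,
$$\mathbb E\|\boldsymbol e[n_\nu]\|_\infty^2\ge\mathbb E\big|\boldsymbol u_j^H\bar{\boldsymbol e}[n_\nu]\big|^2\ge\frac{a_0^2}{16}\sum_{s=1}^\nu T_{q_s}(\bar b_j).$$
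Letting $\nu\to\infty$ and using (14) proves the lower bound with $c=a_0^2/(16\ell)$. ∎

Under this rule the expected sampling set satisfies (1) at every instant. That condition alone therefore does not ensure stability for data-dependent sampling, however small the step-sizes are.

## VI. Examples

We evaluate (13) for a noise variable $b$ of finite variance. The symbol $\asymp$ denotes equality up to positive constant factors, and $0<p\le1$.

*1) Bounded noise.* Since $\Psi(0)=0$ and $\Psi\le1$, condition (13) holds for every profile.

*2) Geometric profiles.* If $\phi(\tau)\asymp\rho^\tau$ with $0<\rho<1$, then $\Psi(p)\asymp p\log(e/p)$. The criterion becomes
$$\mathbb E\,|b|^2\log(e+|b|)<\infty.$$
Indeed, take $p=\mathbb P(|b|^2>x)$ with $x\ge1$. One direction follows from $p\log(1/p)\le2p\log x+x^{-2}$, and the other from $p\le\mathbb E|b|^2/x$. Finite variance is thus insufficient even when long gaps are exponentially unlikely, unless a further hypothesis such as that of Theorem 1(b) holds.

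*3) Power laws.* If $\phi(\tau)\asymp\tau^{-\alpha}$, then $\Psi(p)\asymp p^{\alpha/(1+\alpha)}$. For noise with $\mathbb P(|b|>y)\asymp y^{-\kappa}$ at infinity, the criterion is
$$\alpha(\kappa-2)>2.$$

*4) Gaussian noise.* Directly from (5),
$$\max\{p,\phi(\lceil1/p\rceil)\}\le\Psi(p)\le\phi(\lceil p^{-1/2}\rceil)+2\sqrt p.$$
These bounds give $\int_0^\infty\Psi(e^{-x})\,dx\asymp1+\sum_{\tau\ge1}\phi(\tau)/\tau$. The tail of $|b|^2/\mathbb E|b|^2$ lies between two fixed exponential functions, and $\bar b_j$ has the law of $b_j[0]/\sqrt M$. With $\sigma^2=\max_j\mathbb E|b_j[0]|^2>0$, Theorem 2 yields
$$\mathcal E_\phi\asymp\overline\lambda\,\sigma^2\Big(1+\sum_{\tau\ge1}\frac{\phi(\tau)}\tau\Big).$$
If the series converges, every causal rule satisfying (2) keeps the classical error order $\mu\sigma^2$. If it diverges, then for each admissible choice of step-sizes some such rule is unstable. For $\phi(\tau)\asymp(\log\tau)^{-\beta}$, stability holds exactly when $\beta>1$.

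## VII. Conclusions

For $0<\mu_i\|\boldsymbol c_i\|^2<2$, a single integral decides whether ATC learning of graph signals is mean-square stable under all sampling rules with a given outage profile. The same integral, applied to the noise averaged over about $1/\overline\lambda$ samples, gives the order of the worst-case steady-state error on a fixed network. Necessity refers to the class of rules with that profile, and an individual rule may be stable when (13) fails. We have not optimized the dependence of the constants on the bandwidth or the network. The proofs use the finiteness of the set of regressors, and we leave arbitrary time-varying Fourier bases and drifting signals open.

## Appendix

### A. Proof of Lemma 1

Put $r_0=0$ and $r_k=(3/\eta)(4/(\eta\theta))^{k-1}$ for $1\le k\le K$, so that $r_K=\Gamma$. Let $\mathbf P_L$ denote orthogonal projection onto $L$.

Suppose $L\in\mathcal L$ has dimension $k$, and $\boldsymbol u$ is a unit regressor outside $L$. Write $\boldsymbol u=\gamma\hat{\boldsymbol u}+\mathbf P_L\boldsymbol u$, where $\hat{\boldsymbol u}\perp L$ is a unit vector and $\gamma\ge\theta$. Then
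$$\gamma(r_{k+1}-r_k)\ge(3+2r_k)/\eta.\tag{15}$$
For $k=0$ this holds because $\gamma=1$. For $k\ge1$ the left side is at least $(4/\eta-1)r_k\ge3r_k/\eta$, and $r_k\ge3$.

*Part (i).* By scaling, take $y=1$. Define
$$V(\boldsymbol x)=\max_{L\in\mathcal L}V_L(\boldsymbol x),\qquad V_L(\boldsymbol x)=\operatorname{dist}(\boldsymbol x,L)^2+r_{\dim L}^2.$$
The function $V$ is convex, $V(\boldsymbol x)\ge\|\boldsymbol x\|^2$, and $V(0)=\Gamma^2$. By convexity, a combination step cannot increase the maximum of $V$ over the nodes. It remains to show that $V(\boldsymbol x')\le V(\boldsymbol x)$ for an adaptation step
$$\boldsymbol x'=\boldsymbol x+\lambda\rho\boldsymbol u,\qquad\rho=b-\boldsymbol u^H\boldsymbol x,\qquad|b|\le1,\quad0<\lambda\le2-\eta.$$

Let $L$ attain the maximum at $\boldsymbol x'$, and let $k=\dim L$. If $\boldsymbol u\in L$, then $V_L(\boldsymbol x')=V_L(\boldsymbol x)$ and we are done. Otherwise, comparing $L$ with $\{0\}$ and with $L+\mathbb C\boldsymbol u$ gives
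$$\|\mathbf P_L\boldsymbol x'\|\le r_k,\qquad|\hat{\boldsymbol u}^H\boldsymbol x'|^2\ge r_{k+1}^2-r_k^2\ge(r_{k+1}-r_k)^2.$$
Put $a=\gamma\hat{\boldsymbol u}^H\boldsymbol x'$ and $\beta=b-\boldsymbol u^H\mathbf P_L\boldsymbol x'$. Then $|\beta|\le1+r_k$, and (15) yields
$$(1-\lambda)\rho=\beta-a,\qquad|a|-|\beta|\ge(2+r_k)/\eta.$$
In particular, $\lambda\ne1$.

If $\lambda<1$, then $\gamma\hat{\boldsymbol u}^H\boldsymbol x=(1+h)a-h\beta$ with $h=\lambda\gamma^2/(1-\lambda)>0$. This number has modulus at least $|a|$. The components of $\boldsymbol x$ and $\boldsymbol x'$ orthogonal to $L+\mathbb C\boldsymbol u$ agree, so $V_L(\boldsymbol x)\ge V_L(\boldsymbol x')$.

If $\lambda>1$, then $|\rho|\ge(2+r_k)/\eta$, and
$$\|\boldsymbol x\|^2-\|\boldsymbol x'\|^2=\lambda(2-\lambda)|\rho|^2-2\lambda\operatorname{Re}(b^*\rho)\ge\lambda|\rho|(\eta|\rho|-2)\ge r_k^2.$$
Hence $V(\boldsymbol x')\le\|\boldsymbol x'\|^2+r_k^2\le\|\boldsymbol x\|^2\le V(\boldsymbol x)$.

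*Part (ii).* First consider a finite product of factors $\mathbf I-\lambda_j\boldsymbol u_j\boldsymbol u_j^H$ whose regressors span $\mathbb C^K$. Apply the factors successively to a unit vector $\boldsymbol x_0$. A factor acting on $\boldsymbol x$ lowers its squared norm by $\lambda_j(2-\lambda_j)|\boldsymbol u_j^H\boldsymbol x|^2$. If $\epsilon$ is the largest residual $|\boldsymbol u_j^H\boldsymbol x|$ encountered, the total loss is at least $\eta\underline\lambda\epsilon^2$.

Let $L_k$ be the span of the regressors used when that span first has dimension $k$. We claim that $\|\mathbf P_{L_k}\boldsymbol x_0\|\le r_k\epsilon$, which is trivial for $k=0$. Until the first regressor $\boldsymbol u\notin L_k$ is used, the component orthogonal to $L_k$ is unchanged and the norm of the component in $L_k$ does not increase. The claim for $k$ therefore gives $\gamma|\hat{\boldsymbol u}^H\boldsymbol x_0|\le(1+r_k)\epsilon$. By (15), the claim follows for $k+1$. At $k=K$ we get $\epsilon\ge1/\Gamma$. The product thus has norm at most $1-\eta\underline\lambda/(2\Gamma^2)$.

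Now fix the schedule. Run an auxiliary random walk backward in time from $I_n=i$, drawing $I_t$ from row $I_{t+1}$ of $\mathbf W[t]$. With $\mathbf A_j[t]=\mathbf I-\lambda_jd_j[t]\boldsymbol u_j\boldsymbol u_j^H$, expanding (4) gives
$$[\boldsymbol\Phi(n,m)\boldsymbol e]_i=\mathbb E_{\rm walk}\big[\mathbf A_{I_{n-1}}[n-1]\cdots\mathbf A_{I_m}[m]\,\boldsymbol e_{I_m}\big].$$

Consider a complete window that starts at $m'$, with $n'$ as in the definition, and condition on the walk down to time $n'$. If the sampled regressors met so far do not span $\mathbb C^K$, some node of $\mathcal S_{I_{n'}}(m',n')$ has a regressor outside their span. The walk meets the corresponding sample with probability at least $\omega$.

Across $K$ disjoint complete windows, the regressors met therefore span $\mathbb C^K$ with probability at least $\omega^K$. All other products have norm at most one, so the transition matrix has norm at most $1-\delta$. Submultiplicativity and $(1-\delta)^{\lceil1/\delta\rceil}\le1/2$ finish the proof. ∎

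### B. Proof of Lemma 2

Fix $n$. For $k\ge0$, let $m_k$ be the largest $m\in[0,n]$ with $\|\boldsymbol\Phi(n,m)\|_\infty\le2^{-k}$, or $0$ if there is none. Then $n=m_0\ge m_1\ge\cdots$. For $m\le m'\le t$, linearity gives
$$\boldsymbol z^m[t]=\boldsymbol z^{m'}[t]+\boldsymbol\Phi(t,m')\boldsymbol z^m[m'].\tag{16}$$
Iterating this identity,
$$\boldsymbol z^0[n]=\sum_{k=1}^l\boldsymbol\Phi(n,m_{k-1})\boldsymbol z^{m_k}[m_{k-1}]+\boldsymbol\Phi(n,m_l)\boldsymbol z^0[m_l].$$
Terms with $m_{k-1}=0$ vanish. The last term has norm at most $2^{-l}\max_{t\le n}\|\boldsymbol z^0[t]\|_\infty$. Letting $l\to\infty$, we obtain
$$\|\boldsymbol z^0[n]\|_\infty\le\sum_{k\ge1}2^{1-k}Z_k,\qquad Z_k=\|\boldsymbol z^{m_k}[m_{k-1}]\|_\infty.\tag{17}$$

For an integer $\tau\ge1$, put $m=\max\{0,n-2kR\tau\}$. By (9), $m_k\ge m$ except on an event of probability at most $2\phi(\tau)$. When $m_k\ge m$, (16) gives $Z_k\le2\max_{m\le t\le n}\|\boldsymbol z^m[t]\|_\infty$. With $h(y)=\mathbb E(X-y)_+/y$, hypothesis (10) yields
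$$\mathbb P(Z_k>2Ay)\le2\phi(\tau)+2k\tau Bh(y).$$
This is also true for $\tau=0$. Taking the infimum over $\tau$,
$$\mathbb P(Z_k>2Ay)\le2kB\,\Psi(h(y)).$$

Since $h(y)\le\sum_{l\ge0}2^l\,\mathbb P(X>2^ly)$, subadditivity of $\Psi$ gives
$$\int_0^\infty2y\,\Psi(h(y))\,dy\le\sum_{l\ge0}2^l4^{-l}J_\phi(X)=2J_\phi(X).$$
Therefore $\mathbb EZ_k^2\le16kA^2B\,J_\phi(X)$. Finally, (17) and the Cauchy–Schwarz inequality give
$$\mathbb E\|\boldsymbol z^0[n]\|_\infty^2\le2\sum_{k\ge1}2^{1-k}\,\mathbb EZ_k^2\le128A^2B\,J_\phi(X).\qquad∎$$
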